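# On the Optimal Value Functions of Differentiable Problems with a Unique Optimal Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the value functions of maximization problems in which the objective function is continuous and is differentiable in a finite-dimensional parameter, and the solution is unique and continuous. They are exactly the continuous functions whose Fréchet subdifferential has a selection of the first Baire class. For a scalar parameter, the selection exists whenever the subdifferential is everywhere nonempty. Each such function is already the value of a problem with one real choice variable and a totally differentiable objective that is strictly concave in that variable. We also characterize the sets on which these functions fail to be differentiable. The complement of such a set can have arbitrarily small Lebesgue measure, but not measure zero. *Journal of Economic Literature* Classification Number: C61.

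Keywords: value function; envelope theorem; strict concavity; Fréchet subdifferential; non-differentiability set.

## 1 Introduction

Comparative statics often begins by differentiating the value of an optimization problem. The usual justification is that the objective is differentiable and strictly concave in the choice, so that the optimum is unique and cannot jump. This paper determines what these hypotheses imply about the value function when the derivative with respect to the parameter is not assumed continuous.

Throughout, $A\subset\mathbb R^m$ is nonempty and open. For a nonempty set $X$ and $f\colon X\times A\to\mathbb R$, write

$$v(\alpha)=\sup_{x\in X}f(x,\alpha),\qquad X^*(\alpha)=\{x\in X\mid f(x,\alpha)=v(\alpha)\}.$$

We call $f$ a *problem* if every $f(x,\cdot)$ is differentiable on $A$ and every $X^*(\alpha)$ is nonempty. Let $N(v)$ be the set of points of $A$ at which $v$ is not differentiable.

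1. *Every problem gives a one-sided estimate.* If $x\in X^*(\alpha)$, then $f(x,\cdot)$ touches $v$ from below at $\alpha$. Hence $\nabla_\alpha f(x,\alpha)$ belongs to the Fréchet subdifferential
$$\partial v(\alpha)=\left\{p\in\mathbb R^m\ \middle|\ \liminf_{\beta\to\alpha}\frac{v(\beta)-v(\alpha)-p\cdot(\beta-\alpha)}{|\beta-\alpha|}\ge0\right\}.$$

2. *Uniqueness does not give the other side.* Oyama and Takenawa (2018, Proposition 2.2) construct a continuous problem with a unique continuous solution and $v(\alpha)=|\alpha|$. In their example differentiability fails at one point, and the objective is not concave in $x$.

3. *Which functions $v$, and which sets $N(v)$, can occur when the solution is unique and continuous?* We answer both questions in every dimension $m$. Neither answer changes if we also require that $X=\mathbb R$ and that $f$ be totally differentiable and strictly concave in $x$.

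Section 2 states the results. For a continuous objective with a unique continuous solution, the possible value functions are the continuous $v$ for which $\partial v$ has a Baire one selection (Theorem 2.1). When $m=1$, it suffices that $v$ be continuous and $\partial v$ nonempty-valued (Theorem 2.2). Thus, with a scalar parameter, uniqueness, strict concavity and total differentiability together imply nothing about $v$ beyond continuity and item 1. For $m\ge2$ the selection condition is a further restriction (Example 2.2).

Theorem 2.3 describes the sets $N(v)$ geometrically, and shows that they are the same for strictly concave problems as for arbitrary ones. In particular, $v$ may fail to be differentiable at all parameters outside a set of arbitrarily small measure (Corollary 2.4).

Section 3 compares these results with earlier work and gives a second-order condition under which differentiability is restored. Section 4 treats constraints that depend on the parameter. The longer proofs are in the Appendix.

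## 2 Value Functions and Their Non-Differentiability Sets

We say that $f\colon\mathbb R\times A\to\mathbb R$ is *well behaved* if

- $f$ is totally differentiable in $(x,\alpha)$ at every point, and $f_x$ is continuous on $\mathbb R\times A$;
- each $f(\cdot,\alpha)$ is strictly concave and has a maximizer $x^*(\alpha)$, and $x^*$ is continuous; and
- $f$ is $C^\infty$ off the graph of $x^*$.

Such a function satisfies all the conditions placed on the objective in Proposition 2.2 of Oyama and Takenawa (2018). A single kink can be produced explicitly within this class.

**Example 2.1.** Let $\varphi\colon\mathbb R\to\mathbb R$ be $C^\infty$ with compact support, with $\varphi(y)=2y$ on $[-2,2]$ and $\varphi''\le1$. (Multiply $2y$ by a sufficiently stretched cutoff function.) Let $A=\mathbb R$, $f(x,0)=-x^2$, and

$$f(x,\alpha)=-x^2+|\alpha|\,\varphi\big(x/\sqrt{|\alpha|}\big)\qquad(\alpha\ne0).$$

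Then $f$ is $C^\infty$ off the origin, $f_x$ is continuous, and $f_{xx}\le-1$. A bound $|f|\le x^2+C|x|\sqrt{|\alpha|}$ gives differentiability at the origin. Here $x^*(\alpha)=\sqrt{|\alpha|}$ and $v(\alpha)=|\alpha|$. □

### 2.1 The Value Functions

A map is *Baire one* if it is a pointwise limit of continuous maps. Our main result is the following.

**Theorem 2.1.** *For $v\colon A\to\mathbb R$, the following are equivalent.*

(a) *$v$ is the value function of a problem in which $X$ is a topological space, $f$ is continuous, and $X^*$ has a continuous selection.*

(b) *$v$ is continuous, and there is a Baire one map $p\colon A\to\mathbb R^m$ with $p(\alpha)\in\partial v(\alpha)$ for all $\alpha$.*

(c) *$v$ is the value function of a well behaved $f$.*

*Given any $p$ as in* (b), *the function in* (c) *can be chosen so that $\nabla_\alpha f(x^*(\alpha),\alpha)=p(\alpha)$ for all $\alpha$, and so that $f$ is locally Lipschitz if $v$ is.*

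The proof is in Appendix A.1. To obtain (c), we approximate $v$ from below by smooth functions $V(\cdot,t)$ and let the choice variable determine the scale $t$. Increasing $x$ buys a finer approximation at a diminishing marginal return, and $v$ itself is reached at $x=x^*(\alpha)$.

With one parameter, the selection comes for free.

**Theorem 2.2.** *Let $m=1$. A function $v\colon A\to\mathbb R$ is the value function of a well behaved $f$ if and only if it is continuous and $\partial v(\alpha)\neq\emptyset$ for all $\alpha$. In particular, every continuous value function of any problem is the value function of a well behaved one.*

The proof is in Appendix A.2. The equivalence fails for $m=2$, and hence, by adding dummy parameters, for every $m\ge2$.

**Example 2.2.** Let $C$ be the middle-thirds Cantor set, with bounded gaps $(c_k,d_k)$ of lengths $l_k$, $k\ge1$. Take a $C^\infty$ function $\psi$ on $[0,1]$ with $0\le\psi(s)\le s$, $\psi(s)=s$ near $0$, and $\psi=0$ on $[1/2,1]$. On the $k$th gap put

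$$b_1(y)=\frac{l_k}{k}\,\psi\Big(\frac{y-c_k}{l_k}\Big),\qquad b_2(y)=\frac{l_k}{k}\,\psi\Big(\frac{d_k-y}{l_k}\Big),$$

and put $b_1=b_2=0$ elsewhere. These functions are continuous, smooth off $C$, and at most $\operatorname{dist}(y,C)/k$ on the $k$th gap. Hence $b_1'=0$ at all points of $C$ other than the $c_k$, and $b_2'=0$ at all points of $C$ other than the $d_k$. Define the continuous function

$$v(y,z)=\max\{z-b_1(y),\,-z-b_2(y)\}+z^2\sqrt{b_1(y)+b_2(y)}.$$

It has a subgradient at every $(y,z)$:

- If $y\notin C$, the first term is locally a maximum of two smooth functions. The second is either smooth near the point or minimized there.
- If $y\in C$ and $z\ne0$, then $v(y',z')\ge|z'|$ nearby, with equality at $(y,z)$.
- If $y\in C$ and $z=0$, both functions inside the maximum touch $v$ from below, and at least one is differentiable at the point.

Let $q\in\partial v(c_k,0)$. Since $v(\cdot,0)=0$, we have $q_1=0$. Since $v(c_k+s,s/(2k))=-s/(2k)+o(s)$ as $s\searrow0$, we have $q_2\le-1$. Symmetrically, $q_2\ge1$ for $q\in\partial v(d_k,0)$.

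Both kinds of endpoints are dense in $C$. The restriction to $C\times\{0\}$ of any selection of $\partial v$ therefore has no point of continuity. By Baire's theorem, no selection is Baire one. □

### 2.2 The Non-Differentiability Sets

A *packing* is a family $\mathcal B$, possibly finite or empty, of pairwise disjoint open balls in $\mathbb R^m$. Its *conical limit set* $\Lambda(\mathcal B)$ consists of the points $\alpha$ for which there are distinct balls $B(z_k,r_k)\in\mathcal B$ with

$$z_k\to\alpha,\qquad \sup_k\frac{|z_k-\alpha|}{r_k}<\infty .$$

An accumulation point of the centers lies in no ball of $\mathcal B$. In particular, $r_k\le|z_k-\alpha|$ along such a sequence.

**Theorem 2.3.** *For $N\subset A$, the following are equivalent.*

(a) *$N=N(v)$ for the value function $v$ of some problem.*

(b) *There are a nowhere dense $G_\delta$ set $G\subset A$ and packings $\mathcal B_1,\mathcal B_2,\dots$ such that*
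$$N=G\cup\Big(A\cap\bigcup_{j\ge1}\Lambda(\mathcal B_j)\Big).$$

(c) *$N=N(v)$ for the value function $v$ of a well behaved $f$.*

*The conditions remain equivalent if we require $v$ to be locally Lipschitz in* (a), *$G$ to be empty in* (b), *and $f$ to be locally Lipschitz in* (c).

The proof is in Appendix A.3. Condition (a) assumes no structure on $X$ and no continuity of $v$.

**Corollary 2.4.**

(a) *Every union of a nowhere dense $G_\delta$ subset of $A$ and a countable subset of $A$ equals $N(v)$ for some well behaved $f$. In particular, for each $\varepsilon>0$ there is a well behaved $f$ such that $N(v)$ is dense in $A$ and $A\setminus N(v)$ has measure less than $\varepsilon$.*

(b) *In any problem, $v$ is differentiable almost everywhere on an open dense subset of $A$.*

*Proof.* For a unit vector $e$, the balls $B(\alpha+4^{-k}e,4^{-k}/2)$, $k\ge1$, form a packing with conical limit set $\{\alpha\}$. This gives the first claim in (a). For the second, take a dense countable set, and let $G$ be the complement in $A$ of an open dense set of measure less than $\varepsilon$.

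For (b), $\Lambda(\mathcal B)$ misses the balls of $\mathcal B$, so it has density one at none of its points and is null. Thus $N(v)\setminus\overline G$ is null. ∎

## 3 Relation to Earlier Results

### 3.1 Danskin (1966), Milgrom and Segal (2002), and Oyama and Takenawa (2018)

Danskin (1966) obtains directional differentiability of $v$ from continuity of $\nabla_\alpha f$, and Milgrom and Segal (2002) obtain it from equidifferentiability. Oyama and Takenawa (2018) show that these hypotheses are independent, and that uniqueness of the solution cannot replace them. They also report a totally differentiable variant of their example (their Remark 5.3). Their Proposition 2.2 follows from Theorem 2.1 with $v(\alpha)=|\alpha|$.

Further envelope theorems are given by Morand et al. (2018), Clausen and Strub (2020), and Marimon and Werner (2021). Sinander (2022) relates the integral envelope formula to a first-order condition. Those papers start from a given problem, whereas we prescribe $v$ or $N(v)$ and construct the problem. The one-sided estimate in the Introduction is standard; see Milgrom and Segal (2002, Theorem 1).

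The closest representation theorems known to us concern maxima over compact sets of functions with jointly continuous derivatives. These are the lower-$C^1$ functions of Spingarn (1981) and their smoother subclasses (Rockafellar (1982), Daniilidis and Malick (2005)). In that setting a unique maximizer forces differentiability.

### 3.2 Aversa et al. (1985) and Zahorski (1946)

Aversa et al. (1985) prove that a function on a closed set, with a prescribed relative derivative, has a differentiable extension with that derivative if and only if the derivative is Baire one. They also show that this condition can fail in the plane; see also Koc and Kolář (2017). Theorem 2.1 and Example 2.2 are one-sided counterparts. Lemma A.1 borrows their device of averaging affine functions whose slopes approximate a Baire one map. The additional tasks here are to approximate monotonically from below and to construct the solution $x^*$ together with a strictly concave objective.

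Zahorski (1946) shows that the non-differentiability sets of continuous functions on $\mathbb R$ are the unions of a $G_\delta$ set and a null $G_{\delta\sigma}$ set. Theorem 2.3 is a result of this type for value functions.

Bounds on the size of $N(v)$ were already available. It is of first category by Zajíček (1991), and Corollary 2.4(b) also follows from the theorems of Baire and Rademacher. The sets $\Lambda(\mathcal B)$ are porous, and every $\sigma$-porous set is known to be *contained* in the non-differentiability set of a Lipschitz function; see Preiss and Tišer (1995), and Pinamonti and Speight (2016, Section 4) and the references there. We use the technique from that literature of summing subdifferentiable functions supported in the holes. What Theorem 2.3 adds is an exact description of the sets.

Conical limit sets come from hyperbolic geometry. Our treatment of $G$ adapts a squared-distance device found in Crane and Short (2007, Section 5).

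### 3.3 A Second-Order Condition

The locally Lipschitz part of Theorem 2.1 cannot be strengthened by requiring $f_{xx}$ to be continuous and negative.

**Proposition 3.1.** *Consider a problem with $X\subset\mathbb R^n$ open. Assume that*

(a) *some selection $x^*$ of $X^*$ is continuous at $\bar\alpha$, and write $\bar x=x^*(\bar\alpha)$;*

(b) *for some $L$, $|f(x,\alpha)-f(x,\bar\alpha)|\le L|\alpha-\bar\alpha|$ for all $(x,\alpha)$ near $(\bar x,\bar\alpha)$; and*

(c) *$f$ is $C^2$ in $x$ near $(\bar x,\bar\alpha)$, and its Hessian in $x$ is jointly continuous and negative definite at $(\bar x,\bar\alpha)$.*

*Then $\nabla v(\bar\alpha)$ exists and equals $\nabla_\alpha f(\bar x,\bar\alpha)$.*

The proof, in Appendix A.4, uses Landau's classical interpolation argument.

Example 2.1 shows that continuity of the Hessian is needed. To see that (b) is needed, take $A=(-1,1)$, $f(x,0)=-x^2$, and $f(x,\alpha)=-x^2+|\alpha|^{3/4}\varphi(x/|\alpha|^{1/4})$ otherwise, with the same $\varphi$. Now $f_{xx}$ is continuous and at most $-1$, while again $x^*(\alpha)=\sqrt{|\alpha|}$ and $v(\alpha)=|\alpha|$.

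## 4 Parameterized Constraints

Oyama and Takenawa (2018, Proposition 4.2) show that a kink can occur in a constrained problem with a unique solution and a unique Kuhn-Tucker vector. By Theorem 2.1, every function in our class occurs in this way, even for convex programs.

**Corollary 4.1.** *Let $v$ satisfy Theorem 2.1*(b). *There is a totally differentiable $g\colon\mathbb R^2\times A\to\mathbb R$, concave in $x=(x_1,x_2)$, such that the problem of maximizing $x_2$ subject to $g(x,\alpha)\ge0$ has value function $v$. The Slater condition holds, the solution is unique and continuous, and the unique Kuhn-Tucker multiplier is $1$ for all $\alpha$.*

*Proof.* Take a well behaved $f$ with value function $v$, and put $g(x,\alpha)=f(x_1,\alpha)-x_2$. The unique solution is $(x^*(\alpha),v(\alpha))$, and $g>0$ when $x_2$ is sufficiently negative. The supremum of $x_2+y\,g(x,\alpha)$ over $x$ is $v(\alpha)$ if $y=1$, and is infinite otherwise. ∎

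## Appendix

### A.1 Proof of Theorem 2.1

Clearly (c) implies (a). Assume (a), and let $x^*$ be a continuous selection. Then $v(\alpha)=f(x^*(\alpha),\alpha)$ is continuous, and $p(\alpha)=\nabla_\alpha f(x^*(\alpha),\alpha)$ lies in $\partial v(\alpha)$. Put $h_k(\alpha)=\min\{1,\operatorname{dist}(\alpha,\mathbb R^m\setminus A)\}/(2k)$. The $i$th coordinate of $p$ is the pointwise limit of the continuous functions

$$\frac{f(x^*(\alpha),\alpha+h_k(\alpha)e_i)-v(\alpha)}{h_k(\alpha)},$$

where $e_i$ is the $i$th unit vector. This proves (b).

Now fix $v$ and $p$ as in (b). Below, $\nabla$ is the gradient in the parameter $\beta$, and $D$ is the derivative in $(x,\beta)$.

**Lemma A.1.** *There is a $C^\infty$ function $V\colon A\times(0,\infty)\to\mathbb R$ such that*

(i) *$V_t<0$ everywhere, $V_t=-2t$ for $t\ge1$, and $V(\cdot,t)\to v$ locally uniformly as $t\to0$;*

(ii) *for each $\alpha$, $v(\alpha)-V(\alpha,t)=o(t)$ as $t\to0$;*

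(iii) *for each $\alpha$, $\sup_{|\beta-\alpha|\le t}|\nabla V(\beta,t)-p(\alpha)|\to0$ as $t\to0$; and*

(iv) *if $v$ is locally Lipschitz, $\nabla V$ is bounded on $K\times(0,1]$ for each compact $K\subset A$.*

*Proof.* In Steps 1–4 we assume that $A=\mathbb R^m$ and that $v$ has compact support. Write $r_n=2^{-n}$ for $n\ge0$, and let $\|\cdot\|$ be the supremum norm.

*Step 1: slowly varying slopes.* By cutting off and mollifying, write $p$ as a pointwise limit of smooth maps with compact support. Between consecutive terms, insert enough convex combinations that successive differences tend to zero uniformly. Then repeat each term sufficiently many times. This gives a sequence $(p_n)$ with

$$p_n\to p\ \text{pointwise},\qquad \|p_{n+1}-p_n\|\to0,\qquad r_n(\|p_n\|+\operatorname{Lip}p_n)\to0.\tag{1}$$

If $v$ is $L$-Lipschitz, then $|p|\le L$. By first projecting onto the ball of radius $L$, we then also arrange $\|p_n\|\le L$.

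*Step 2: increasing approximations.* Let $\rho$ be a $C^\infty$ probability density supported in the unit ball, and let $\rho_n(y)=r_n^{-m}\rho(y/r_n)$. Define

$$\ell_{n,z}(\beta)=\min_{|\gamma-z|\le3r_n}\big[v(\gamma)+p_n(z)\cdot(\beta-\gamma)\big],\qquad u_n(\beta)=\int\rho_n(\beta-z)\,\ell_{n,z}(\beta)\,dz .$$

The function $\ell_{n,z}$ is affine, with coefficients continuous in $z$, so $u_n$ is $C^\infty$. If $\omega$ is the modulus of continuity of $v$, then

$$|\ell_{n,z}(\beta)-v(\beta)|\le\omega(4r_n)+4r_n\|p_n\|\qquad\text{for }|z-\beta|\le r_n.\tag{2}$$

Hence $u_n\to v$ uniformly.

If $|z-\beta|\le r_n$ and $|z'-\beta|\le r_{n+1}$, then $\bar B(z',3r_{n+1})\subset\bar B(\beta,2r_n)\subset\bar B(z,3r_n)$. Testing $\ell_{n,z}$ at the minimizer for $\ell_{n+1,z'}$ gives $\ell_{n,z}(\beta)\le\ell_{n+1,z'}(\beta)+\delta_n$, where

$$\delta_n=2r_n\big(2r_n\operatorname{Lip}p_n+\|p_{n+1}-p_n\|\big)=o(r_n).$$

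Integrating in $z$ and $z'$ gives $u_n\le u_{n+1}+\delta_n$. Therefore the functions $v_n=u_n-\sum_{k\ge n}\delta_k$ increase to $v$ uniformly, and $u_n-v_n$ is a constant of size $o(r_n)$.

*Step 3: estimates at a point.* Fix $\alpha$, and put $\lambda(\beta)=v(\alpha)+p(\alpha)\cdot(\beta-\alpha)$. Suppose that $|\beta-\alpha|\le2r_n$, $|z-\beta|\le r_n$ and $|\gamma-z|\le3r_n$. We have

$$v(\gamma)+p_n(z)\cdot(\beta-\gamma)=\lambda(\beta)+[v(\gamma)-\lambda(\gamma)]+(p_n(z)-p(\alpha))\cdot(\beta-\gamma).$$

The last term is uniformly $o(r_n)$ by (1). The bracket is at least $-o(r_n)$ because $p(\alpha)\in\partial v(\alpha)$, and it vanishes at the admissible point $\gamma=\alpha$. Thus $\ell_{n,z}(\beta)=\lambda(\beta)+o(r_n)$, uniformly in these $\beta$ and $z$. In particular, $v(\alpha)-v_n(\alpha)=o(r_n)$.

For every number $c$,

$$\nabla v_n(\beta)=\int\rho_n(\beta-z)\,p_n(z)\,dz+\int\nabla\rho_n(\beta-z)\,(\ell_{n,z}(\beta)-c)\,dz ,$$

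and $\int|\nabla\rho_n|=O(1/r_n)$. Taking $c=\lambda(\beta)$ gives

$$\sup_{|\beta-\alpha|\le2r_n}|\nabla v_n(\beta)-p(\alpha)|\to0.$$

If $v$ is Lipschitz, taking $c=v(\beta)$ and using (2) shows that $\sup_n\|\nabla v_n\|<\infty$.

*Step 4: interpolation.* Let $\theta$ be $C^\infty$ and nonincreasing, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put

$$V(\beta,t)=v_0(\beta)+\sum_{n\ge0}\theta(t/r_n)\big(v_{n+1}(\beta)-v_n(\beta)\big)-t^2 .$$

The sum is locally finite for $t>0$. For $r_{n+1}\le t\le r_n$, the function $V(\cdot,t)+t^2$ is a convex combination of $v_n$ and $v_{n+1}$. So (i)–(iv) follow from Steps 2 and 3.

*Step 5: the general case.* Let $(\chi_j)$ be a locally finite smooth partition of unity on $A$ with compact supports. Let $\zeta_j\ge0$ be smooth, compactly supported in $A$, and equal to $1$ near $\operatorname{supp}\chi_j$. After extension by zero, $\zeta_jp+v\nabla\zeta_j$ is a Baire one selection of $\partial(\zeta_jv)$ on $\mathbb R^m$.

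Let $V_j$ be the function constructed above for this pair, and set $V=\sum_j\chi_jV_j$. Properties (i) and (ii) are immediate. Properties (iii) and (iv) follow from

$$\nabla V=\sum_j\chi_j\nabla V_j+\sum_j(V_j-v)\nabla\chi_j .\qquad∎$$

We next build the increasing part of the objective.

**Lemma A.2.** *There are continuous functions $a\colon A\to\mathbb R$ and $g\colon\mathbb R\times A\to\mathbb R$ such that*

(i) *$g_x$ exists and is continuous everywhere, $g(x,\beta)=v(\beta)$ for $x\ge a(\beta)$, and $g$ is $C^\infty$ with $g_{xx}<0$ on $\{x<a(\beta)\}$;*

(ii) *$g$ is differentiable at each point $(a(\alpha),\alpha)$, with derivative $(0,p(\alpha))$; and*

(iii) *if $v$ is locally Lipschitz, then $Dg$, restricted to $\{x<a(\beta)\}$, is bounded near each such point.*

*Proof.* Take $V$ from Lemma A.1, and extend it continuously by $V(\cdot,0)=v$.

*Step 1: the marginal return.* Let $K_1\subset K_2\subset\cdots$ be compact subsets of $A$ whose interiors cover $A$. Choose $t_k\in(0,2^{-k})$ so small that

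$$v-V(\cdot,\sqrt{t_k})+\sqrt{t_k}\,\big(v-V(\cdot,1)\big)\le2^{-k}\quad\text{on }K_k .$$

Splitting the integral at $\sqrt{t_k}$ gives

$$\int_0^1\frac{t_k}{s+t_k}\,|V_t(\beta,s)|\,ds\le2^{-k}\qquad(\beta\in K_k).$$

For $t>0$ put $S(t)=\sum_k t_k/(t+t_k)$ and $\sigma(t)=S(t)^{-1/2}$, and put $\sigma(0)=0$. The function $S$ is smooth, $S'<0$, $S(0+)=\infty$, and $tS(t)$ is increasing. So $\sigma$ is continuous, is smooth with $\sigma'>0$ for $t>0$, and satisfies

$$\sigma(t)/\sigma(s)\le\sqrt{t/s}\qquad(0<s\le t).\tag{3}$$

For small $t$ we have $1/\sigma\le S$ on $(0,t]$, and hence, for $\beta\in K_k$,

$$\int_0^t\frac{|V_t(\beta,s)|}{\sigma(s)}\,ds\le k\big(v(\beta)-V(\beta,t)\big)+2^{-k}.$$

The left side therefore tends to zero locally uniformly in $\beta$ as $t\to0$.

*Step 2: definition of $g$.* By Step 1,

$$\xi(\beta,t)=\int_1^t\frac{V_t(\beta,s)}{\sigma(s)}\,ds$$

is continuous on $A\times[0,\infty)$. For $t>0$ it is smooth, with $\xi_t=V_t/\sigma<0$. By (3) and Lemma A.1(i), it tends to $-\infty$ as $t\to\infty$.

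Put $a(\beta)=\xi(\beta,0)$. For $x<a(\beta)$, let $\tau(x,\beta)>0$ be the solution of $\xi(\beta,\tau)=x$. For $x\ge a(\beta)$, let $\tau(x,\beta)=0$. The function $\tau$ is continuous, because $\xi$ is continuous and strictly decreasing in $t$. It is smooth on $\{x<a(\beta)\}$ by the implicit function theorem. Define

$$g(x,\beta)=V(\beta,\tau(x,\beta)).$$

Then $g_x=\sigma(\tau)$ off the graph of $a$, and also on it by the mean value theorem. Where $\tau>0$, we have $g_{xx}=\sigma'(\tau)/\xi_t<0$. This proves (i), and shows that $g(\cdot,\beta)$ is concave.

*Step 3: two estimates.* For $0<t\le1$, integration by parts gives

$$\sigma(t)\nabla\xi(\beta,t)=\nabla V(\beta,t)-M(\beta,t),\tag{4}$$

where

$$M(\beta,t)=\sigma(t)\left[\frac{\nabla V(\beta,1)}{\sigma(1)}+\int_t^1\nabla V(\beta,s)\frac{\sigma'(s)}{\sigma(s)^2}\,ds\right].$$

Thus $M(\beta,t)$ is the average of $\nabla V(\beta,\cdot)$ under a probability measure on $[t,1]$. For fixed $s_0\in(0,1)$ and $t<s_0$, this measure gives $[s_0,1]$ the mass $\sigma(t)/\sigma(s_0)$, which tends to zero with $t$.

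Fix $\alpha$. If $s_0$ is small and $|\beta-\alpha|\le t\le s\le s_0$, then $\nabla V(\beta,s)$ is close to $p(\alpha)$ by Lemma A.1(iii). Also, $\nabla V$ is bounded on $\bar B(\alpha,s_0)\times[s_0,1]$. Hence $\sup_{|\beta-\alpha|\le t}|M(\beta,t)-p(\alpha)|\to0$, and (4) gives

$$\sigma(t)\sup_{|\beta-\alpha|\le t}|\nabla\xi(\beta,t)|\to0\qquad(t\to0).\tag{5}$$

The second estimate is

$$0\le v(\alpha)-V(\alpha,t)\le\sigma(t)\big(a(\alpha)-\xi(\alpha,t)\big)=o(t).\tag{6}$$

Indeed, $\sigma(t)(a(\alpha)-\xi(\alpha,t))=\int_0^t|V_t(\alpha,s)|\,\sigma(t)/\sigma(s)\,ds$, which gives the inequalities. Splitting $(0,t]$ into the intervals $(2^{-j-1}t,2^{-j}t]$ and using (3) bounds this integral by

$$\sum_{j\ge0}2^{(j+1)/2}\big(v(\alpha)-V(\alpha,2^{-j}t)\big),$$

which is $o(t)$ by Lemma A.1(ii).

*Step 4: differentiability on the graph.* Let $h=|\beta-\alpha|\to0$ and $\lambda(\beta)=v(\alpha)+p(\alpha)\cdot(\beta-\alpha)$. By Lemma A.1(ii) and (iii), $V(\beta,h)=\lambda(\beta)+o(h)$.

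The concave function $g(\cdot,\beta)$ lies below its tangent at $\xi(\beta,h)$. By (5) and (6),

$$g(a(\alpha),\beta)\le V(\beta,h)+\sigma(h)\big(a(\alpha)-\xi(\beta,h)\big)=\lambda(\beta)+o(h).$$

For the reverse inequality, put $t=\tau(a(\alpha),\beta)$. Then $g(a(\alpha),\beta)=V(\beta,t)$, and $t\to0$ as $\beta\to\alpha$.

- If $t\le h$, then $V(\beta,t)\ge V(\beta,h)=\lambda(\beta)+o(h)$.
- If $t>h$, then $\xi(\beta,t)=a(\alpha)$, so (6) and (5) give
$$0\le v(\alpha)-V(\alpha,t)\le\sigma(t)\big(\xi(\beta,t)-\xi(\alpha,t)\big)=o(h).$$
Lemma A.1(iii) gives $V(\beta,t)-V(\alpha,t)=p(\alpha)\cdot(\beta-\alpha)+o(h)$. Hence $V(\beta,t)=\lambda(\beta)+o(h)$.

Thus $g(a(\alpha),\beta)=\lambda(\beta)+o(h)$. Since $g_x$ is continuous and vanishes at $(a(\alpha),\alpha)$, we also have $g(x,\beta)-g(a(\alpha),\beta)=o(|x-a(\alpha)|)$ as $(x,\beta)\to(a(\alpha),\alpha)$. This proves (ii).

Finally, where $0<\tau\le1$, implicit differentiation and (4) give $Dg=(\sigma(\tau),M(\beta,\tau))$. So (iii) follows from Lemma A.1(iv). ∎

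*Proof that* (b) *implies* (c). It remains to modify $g$ on the open set $\Omega=\{(x,\beta)\mid x>a(\beta)\}$. Take a $C^\infty$ function $\kappa\ge0$ on $\mathbb R\times A$ that is positive exactly on $\Omega$, and put

$$H(x,\beta)=\int_{-\infty}^x(x-y)\,\kappa(y,\beta)\,dy .$$

Since $a$ is locally bounded, $H$ is $C^\infty$. Both $H$ and $DH$ vanish off $\Omega$, while $H$, $H_x$ and $H_{xx}$ are positive on $\Omega$.

Let $(\psi_i)_{i\ge1}$ be a locally finite smooth partition of unity on $\Omega$ with compact supports. For each $i$, let $w_i(\beta)$ be a mollification of $v$. Take its radius to be less than $\frac12\min\{1,\operatorname{dist}(\beta,\mathbb R^m\setminus A)\}$ for all $(x,\beta)\in\operatorname{supp}\psi_i$, and so small that

$$\big(\psi_i+|D\psi_i|+|(\psi_i)_{xx}|\big)\,|w_i-v|\le2^{-i-1}\min\{H,H_x,H_{xx}\}\quad\text{on }\operatorname{supp}\psi_i.\tag{7}$$

Put $R=\sum_i\psi_i\,(w_i-v)$ on $\Omega$ and $R=0$ elsewhere, and define

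$$f=g+R-H .$$

On $\{x<a(\beta)\}$ we have $f=g$, and on $\Omega$ we have $f=\sum_i\psi_iw_i-H$. So $f$ is $C^\infty$ off the graph of $a$.

By (7), $|R|\le H/2$, $|R_x|\le H_x/2$ and $|R_{xx}|\le H_{xx}/2$ on $\Omega$. The first bound shows that $R$ is differentiable with zero derivative at each point of the graph. Hence $f$ is differentiable there, with $Df(a(\alpha),\alpha)=(0,p(\alpha))$. The second shows that $f_x$ is continuous everywhere. The third gives $f_{xx}<0$ on $\Omega$.

It follows that $f_x(\cdot,\beta)$ is strictly decreasing and vanishes at $a(\beta)$. Thus $f$ is well behaved, with $x^*=a$ and value $f(a(\beta),\beta)=v(\beta)$.

Suppose finally that $v$ is locally Lipschitz. On $\Omega$,

$$Df=\sum_i\psi_i\,(0,\nabla w_i)+\sum_i(w_i-v)\,D\psi_i-DH .$$

This is bounded near each point of the graph, by (7) and the choice of radii. The same holds on $\{x<a(\beta)\}$ by Lemma A.2(iii), and on the graph because $p$ is locally bounded. So $f$ is everywhere differentiable with locally bounded derivative, and is locally Lipschitz. ∎

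### A.2 Proof of Theorem 2.2

We use the following theorem of Kuratowski and Ryll-Nardzewski (1965). Let $\mathcal L$ be a field of subsets of a set $T$, and let $\mathcal L_\sigma$ consist of the countable unions of its members. Let $\Phi$ assign to each $t\in T$ a nonempty closed subset of a complete separable metric space. If $\{t\mid\Phi(t)\cap U\ne\emptyset\}\in\mathcal L_\sigma$ for every open $U$, then $\Phi$ has a selection $p$ with $p^{-1}(U)\in\mathcal L_\sigma$ for every open $U$.

*Proof.* By Theorem 2.1, we need only find a Baire one selection when $v$ is continuous and $\partial v$ is nonempty-valued. We have $\partial v(\alpha)=[l(\alpha),u(\alpha)]\cap\mathbb R$, where

$$l(\alpha)=\limsup_{h\searrow0}\frac{v(\alpha)-v(\alpha-h)}h,\qquad u(\alpha)=\liminf_{h\searrow0}\frac{v(\alpha+h)-v(\alpha)}h .$$

The set $\{u>c\}$ is the union over $k\ge1$ of the closed sets

$$\big\{\alpha\ \big|\ \operatorname{dist}(\alpha,\mathbb R\setminus A)\ge2/k,\ \ v(\alpha+h)-v(\alpha)\ge(c+1/k)h\ \text{ for all }h\in(0,1/k]\big\}.$$

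Similarly $\{l<d\}$ is $F_\sigma$. For $c<d$, the set $\partial v(\alpha)$ meets $(c,d)$ exactly when $u(\alpha)>c$ and $l(\alpha)<d$. Hence $\{\alpha\mid\partial v(\alpha)\cap U\ne\emptyset\}$ is $F_\sigma$ for every open $U$.

Let $\mathcal L$ be the field of subsets of $A$ that are both $F_\sigma$ and $G_\delta$, so that $\mathcal L_\sigma$ is the class of $F_\sigma$ sets. The selection theorem gives a selection under which open sets have $F_\sigma$ preimages. A real function on $A$ with this property is Baire one (Kechris (1995, Theorem 24.10)). ∎

### A.3 Proof of Theorem 2.3

That (c) implies (a) is immediate. In the Lipschitz case, continuity of $x^*$ lets us restrict $x$ locally to a compact interval, so $v$ is locally Lipschitz when $f$ is.

*Proof that* (a) *implies* (b). The function $v$ has a subgradient everywhere, and so is lower semicontinuous.

*Step 1: the set $G$.* Let

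$$G=\left\{\alpha\in A\ \middle|\ \limsup_{\beta\to\alpha}\frac{|v(\beta)-v(\alpha)|}{|\beta-\alpha|}=\infty\right\}\subset N .$$

This set is empty if $v$ is locally Lipschitz. Its complement in $A$ is the union of the sets

$$E_n=\{\alpha\in A\mid |v(\beta)-v(\alpha)|\le n|\beta-\alpha|\ \text{ for all }\beta\in A\cap B(\alpha,1/n)\}.$$

If $\alpha_k\in E_n$ and $\alpha_k\to\alpha\in A$, taking $\beta=\alpha$ gives $v(\alpha_k)\to v(\alpha)$. Passing to the limit then gives $\alpha\in E_n$. So $E_n$ is closed in $A$, and $G$ is $G_\delta$.

The sets

$$D_n=\{\alpha\in A\mid v(\beta)\ge v(\alpha)-n|\beta-\alpha|\ \text{ for all }\beta\in A\cap B(\alpha,1/n)\}$$

cover $A$, and are closed in $A$ by lower semicontinuity. By the Baire category theorem, each nonempty open subset of $A$ contains, for some $n$, a ball of diameter less than $1/n$ lying in $D_n$. On that ball $v$ is $n$-Lipschitz. Hence $G$ is nowhere dense.

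*Step 2: the packings.* Consider the countably many quadruples $(W,q,\varepsilon,L)$ in which $W$ is an open ball with rational center and radius and with closure in $A$, $q\in\mathbb Q^m$, and $\varepsilon,L$ are positive rationals. Fix one. Let $W'$ be the closed concentric ball of half the radius, put $u(\beta)=v(\beta)-q\cdot\beta$, and define

$$E=\{\alpha\in W'\mid-\varepsilon|\beta-\alpha|\le u(\beta)-u(\alpha)\le L|\beta-\alpha|\ \text{ for all }\beta\in W\}.$$

Discard the quadruple if $E$ is empty. The set $E$ is compact by the argument used for $E_n$, and $u$ is $\varepsilon$-Lipschitz on $E$. Write $d=\operatorname{dist}(\cdot,E)$.

Let $Z$ be the set of $z\in W$ that have a *witness*, meaning a point $\alpha\in E$ with

$$u(z)-u(\alpha)>2\varepsilon|z-\alpha|.\tag{8}$$

Passing through a point of $E$ nearest to $z$ gives $u(z)-u(\alpha)\le Ld(z)+\varepsilon(d(z)+|z-\alpha|)$. So every witness satisfies

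$$0<d(z)\le|z-\alpha|\le Cd(z),\qquad C=(L+\varepsilon)/\varepsilon .\tag{9}$$

Let $\mathcal B$ be a maximal pairwise disjoint subfamily of $\{B(z,d(z)/2)\mid z\in Z\}$.

*Step 3: $\Lambda(\mathcal B)\subset N$.* Let $\alpha\in\Lambda(\mathcal B)$, with distinct centers $z_k\to\alpha$ and $|z_k-\alpha|=O(d(z_k))$. The radii tend to zero, so $\alpha\in E$. Let $\alpha_k$ be a witness for $z_k$. By (9), $|\alpha_k-\alpha|=O(d(z_k))$.

If $u$ were differentiable at $\alpha$, the definition of $E$ would give $|\nabla u(\alpha)|\le\varepsilon$. Then

$$u(z_k)-u(\alpha_k)\le\varepsilon|z_k-\alpha_k|+o(d(z_k)),$$

contrary to (8) and (9). Hence $\alpha\in N$.

*Step 4: the sets $\Lambda(\mathcal B)$ cover $N\setminus G$.* Let $\alpha\in N\setminus G$ and $p\in\partial v(\alpha)$. For some rational $\varepsilon>0$,

$$\limsup_{\beta\to\alpha}\frac{v(\beta)-v(\alpha)-p\cdot(\beta-\alpha)}{|\beta-\alpha|}>3\varepsilon .$$

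Choose $q\in\mathbb Q^m$ with $|q-p|<\varepsilon/2$. Since $\alpha\notin G$, we can choose $L$ and $W$ so that $\alpha\in E$. There are then points $\beta_k\in Z$ with witness $\alpha$ and $\beta_k\to\alpha$.

By maximality, $B(\beta_k,d(\beta_k)/2)$ meets some $B(z_k,d(z_k)/2)\in\mathcal B$. As $d$ is $1$-Lipschitz, this implies $1/3<d(z_k)/d(\beta_k)<3$ and $|z_k-\beta_k|<2d(\beta_k)$. By (9),

$$0<|z_k-\alpha|\le(C+2)\,d(\beta_k)\le3(C+2)\,d(z_k).$$

Since $d(\beta_k)\to0$, we have $z_k\to\alpha$, and infinitely many of the balls are distinct. So $\alpha\in\Lambda(\mathcal B)$. ∎

*Proof that* (b) *implies* (c). For each $j\ge0$ we construct a closed set $F_j\subset\mathbb R^m$ and a continuous function $b_j\ge0$ that vanishes on $F_j$ and is smooth off $F_j$. The map $p_j$ equal to $0$ on $F_j$ and to $\nabla b_j$ elsewhere is then a selection of $\partial b_j$. It is Baire one, as is seen by multiplying it by continuous cutoffs that vanish near $F_j$.

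*Step 1: $N(b_j)=\Lambda(\mathcal B_j)$ for $j\ge1$.* Replacing each radius $r$ by $\min\{r,1\}$ does not change $\Lambda(\mathcal B_j)$, so assume that all radii are at most $1$. Fix a smooth $\phi\colon\mathbb R^m\to[0,1]$ supported in $B(0,1/2)$ with $\phi(0)=1$. Put

$$b_j(\beta)=\sum_{B(z,r)\in\mathcal B_j}r\,\phi\Big(\frac{\beta-z}r\Big).$$

The supports are disjoint, so $0\le b_j\le1$ and $\operatorname{Lip}b_j\le\operatorname{Lip}\phi$.

Let $F_j$ be the set of accumulation points of the centers. It misses all the balls, so $b_j=0$ on $F_j$. A bounded set meets only finitely many balls of radius above any given positive number, so the sum is locally finite off $F_j$.

At $\alpha\in F_j$, differentiability is equivalent to $b_j(\beta)=o(|\beta-\alpha|)$. For $B(z,r)\in\mathcal B_j$, the ratio $b_j(\beta)/|\beta-\alpha|$ equals $r/|z-\alpha|$ at $\beta=z$, and is at most $2r/|z-\alpha|$ on $B(z,r/2)$. Hence differentiability fails exactly when $\alpha\in\Lambda(\mathcal B_j)$.

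*Step 2: $N(b_0)=G$.* Let $F_0=\overline G$, and write $G=\bigcap_{k\ge1}U_k$ with $U_k$ open and decreasing. Put

$$d_k(\beta)=2^{-k}\min\{1,\operatorname{dist}(\beta,\mathbb R^m\setminus U_k)\}^2 .$$

Let $\mathcal Q_k$ be the family of maximal closed dyadic cubes $Q$ with $\operatorname{diam}Q\le\min_Qd_k$. These cubes have disjoint interiors, their union is $U_k$, and they form a locally finite family in $U_k$.

For each $Q\in\mathcal Q_k$ that meets $G$, choose a nonnegative smooth function with maximum $\operatorname{diam}Q$ and compact support in $(\operatorname{int}Q)\setminus F_0$. This is possible because $F_0$ is nowhere dense. Let $c_k$ be the sum of these functions. Since $0\le c_k\le d_k$, each $c_k$ is continuous. So is $b_0=\sum_kc_k$, which vanishes on $F_0$. There are three cases.

- Let $\alpha\notin F_0$ and $\delta=\operatorname{dist}(\alpha,F_0)$. A cube meeting both $G$ and $B(\alpha,\delta/2)$ has diameter at least $\delta/2$. There are only finitely many such cubes in all the $\mathcal Q_k$ together, so $b_0$ is smooth near $\alpha$.
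- Let $\alpha\in F_0\setminus G$. For the finitely many $k$ with $\alpha\in U_k$, the function $c_k$ vanishes near $\alpha$. For the other $k$, $c_k(\beta)\le2^{-k}|\beta-\alpha|^2$. So $b_0$ is differentiable at $\alpha$.
- Let $\alpha\in G$. For each $k$, a cube $Q\in\mathcal Q_k$ containing $\alpha$ contains a point $z\ne\alpha$ with $b_0(z)\ge\operatorname{diam}Q\ge|z-\alpha|$. As $\operatorname{diam}Q\le2^{-k}$ and $\alpha$ minimizes $b_0$, the function $b_0$ is not differentiable at $\alpha$.

If $G$ is empty, we take $b_0=0$.

*Step 3: summation.* On $A$, put $v=\sum_{j\ge0}2^{-j}b_j$ and $p=\sum_{j\ge0}2^{-j}p_j$. Both series converge uniformly, so $v$ is continuous and $p$ is Baire one. For $j\ge1$,

$$|b_j(\beta)-b_j(\alpha)-p_j(\alpha)\cdot(\beta-\alpha)|\le2(\operatorname{Lip}\phi)\,|\beta-\alpha| .$$

This controls the tails of the series. It follows that $p(\alpha)\in\partial v(\alpha)$, that each $v-2^{-j}b_j$ has a subgradient at $\alpha$, and that $v$ is differentiable at $\alpha$ if every $b_j$ is.

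Conversely, suppose that $v$ is differentiable at $\alpha$. Then $-2^{-j}b_j=(v-2^{-j}b_j)-v$ has a subgradient there. Since $b_j$ has one as well, $b_j$ is differentiable at $\alpha$.

Thus $N(v)=N$, and $v$ is Lipschitz if $G$ is empty. Theorem 2.1 now gives the required $f$. ∎

### A.4 Proof of Proposition 3.1

*Proof.* Put $h=|\alpha-\bar\alpha|$ and $y(x)=f(x,\alpha)-f(x,\bar\alpha)$. Fix $K>0$ and let $s=K\sqrt h$. For small $h>0$, Taylor's formula and (b) give

$$|\nabla y(\bar x)|\le\frac{2Lh}{s}+\frac s2\sup_{|x-\bar x|\le s}\|\nabla^2y(x)\| .$$

The supremum tends to zero by (c), so $\limsup_{\alpha\to\bar\alpha}|\nabla y(\bar x)|/\sqrt h\le2L/K$. Since $K$ is arbitrary and $\nabla_xf(\bar x,\bar\alpha)=0$, we obtain $\nabla_xf(\bar x,\alpha)=o(\sqrt h)$.

Write $r=|x^*(\alpha)-\bar x|$. By (a) and (c), there is $c>0$ such that, for $\alpha$ near $\bar\alpha$,

$$0\le v(\alpha)-f(\bar x,\alpha)\le|\nabla_xf(\bar x,\alpha)|\,r-cr^2\le\frac{|\nabla_xf(\bar x,\alpha)|^2}{4c}=o(h).$$

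The claim follows because $f(\bar x,\cdot)$ is differentiable at $\bar\alpha$. ∎
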